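\documentclass[11pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{XOR Coloring with a Fixed Number of Caching Helpers:\\
A Short Proof of Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caches placed near mobile users can relieve a base station even when they
miss, because their contents serve as side information for an index code.
Shanmugam, Dimakis and Caire studied this effect for a fixed number $k$ of
caching helpers and $n$ users with distinct requests, all of them cache
misses. They showed that an optimal \textit{XOR coloring} scheme can be
computed in time $O(n\log n)$, using Graver bases, and that an optimal
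\textit{vector XOR coloring} scheme can be computed in polynomial time. We
prove both statements by one short induction that needs only elementary linear
algebra. For fixed $k$, a scheme is described by a fixed number of counts. If
the equations on these counts are underdetermined, a classical exchange step
makes one count bounded at no extra cost, so that count can be guessed and
eliminated. This leaves a bounded list of candidates that contains an optimum
of each kind. Both schemes are obtained in time $O(n\log n)$, also when users
are connected to several helpers.
\end{abstract}

\section{Introduction}

Much of the video traffic in a cell consists of repeated requests for a few
popular files. The femtocaching architecture \cite{femto} stores such files at
small stations, called \textit{helpers}, which nearby users reach over fast
local links. A helper is useful even to a user whose request it does not hold.
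If each of two users can fetch the other's packet locally, then the base
station serves both by broadcasting the XOR of the two packets.

Minimizing the broadcast in the presence of such side information is the
\textit{index coding} problem of Birk and Kol \cite{birk}. Two basic
achievable schemes come from covering the users by cliques, either integrally
\cite{birk} or fractionally \cite{blasiak}. Following \cite{sdc}, we call them
XOR coloring and vector XOR coloring. Both are NP-hard to optimize for
arbitrary side information.

\textbf{Prior Work:} The main result of Shanmugam, Dimakis and Caire
\cite{sdc} is that both problems become tractable when all side information
sits in a fixed number $k$ of helpers. They reduce to one helper per user,
sort the users into categories, and write an integer program over the cliques
of a category graph. Their $O(n\log n)$ bound for XOR coloring
\cite[Theorem~5]{sdc} then rests on results about Graver bases and
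augmentation quoted from \cite{onn}. The vector scheme receives a separate
argument, which compares two fractional coloring programs.

Other routes to the integer optimum are available. Lampis \cite{lampis} colors
graphs with boundedly many vertex types by Lenstra's algorithm \cite{lenstra}.
Kouteck\'y \cite{koutecky} substitutes the algorithm of Jansen and Rohwedder
\cite{jr}, a dynamic program analyzed through discrepancy. More elementary
dynamic programs build the solution one binary digit at a time and keep a
table of partial sums at each digit \cite{rw,dadush}.

The work closest to ours is that of Artmann \textit{et al.}
\cite[Lemma~1 and Theorem~2]{artmann}. By perturbing the objective and
bounding the size of kernel vectors, they show that the large entries of some
integer optimum belong to linearly independent columns. They then treat the
small entries by enumeration and dynamic programming. Lokshtanov
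\cite{lokshtanov} uses kernel vectors to branch on nearly tight constraints in
integer quadratic programming. Over the reals, moving along a kernel vector
until an entry vanishes is the textbook proof of Carath\'eodory's theorem (see
\cite{schrijver}). We take the exchange step from this line of work, and the
idea of counting by categories from \cite{sdc}.

\textbf{Our Contributions:} We show that the exchange step, applied to one
variable at a time, is all the optimization that the result of \cite{sdc}
requires. Any integer kernel vector will do, so there is no size estimate, no
tie-breaking and no table. The scalar and vector cases differ only in whether
one number is rounded down. We also count sub-packets directly from the helper
sets, which removes the reduction to one helper per user and the comparison of
fractional programs.

For fixed $k$, and distinct requests that are all cache misses, we obtain an
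optimal scheme of each kind in time $O(n\log n)$ (Theorems~\ref{thm:scalar}
and~\ref{thm:vector}). The proof consists of Lemmas~\ref{lem:count}
and~\ref{lem:list}, and it quotes nothing beyond Gaussian elimination and
Cramer's rule. As in \cite{sdc}, optimality is within the given class of
schemes. We also recover the estimate $2^{O(k^2)}n$ of \cite{sdc} for solving
the linear program behind the vector scheme when $k$ varies and each user has
at most one helper (Corollary~\ref{cor:lp}). Only this last estimate uses a
linear programming algorithm.

\section{Problem Definition}

Write $[n]=\{1,\dots,n\}$, and let $\one$ be the all-ones vector.

\begin{problem}
(\textit{Index Coding with Helpers, ICH} \cite{sdc}) There are $n\ge2$ users
and $n$ distinct packets, and user $i$ wants packet $x_i$. Helper $j\in[k]$ is
connected to the users in $C_j\subseteq[n]$ and stores the packets with
indices in $S_j\subseteq[n]$. A user \textit{knows} the packets stored at the
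helpers connected to it. Every request is a cache miss, that is,
$C_j\cap S_j=\emptyset$ for all $j$. The input lists the sets $C_j$ and $S_j$.
The special case in which the $C_j$ are pairwise disjoint is called ICDH.
\end{problem}

\begin{definition}
Let each packet consist of $p\ge1$ bits, called \textit{sub-packets}. A
\textit{vector XOR coloring} scheme partitions the $np$ sub-packets into $t$
nonempty groups and broadcasts the XOR of each group. Every group must be
\textit{valid}: each member can be recovered, by the user who wants it, from
that one XOR and the packets the user knows. The \textit{rate} is $t/p$. An
\textit{XOR coloring} scheme is one with $p=1$. A scheme is \textit{optimal} if
it has the least rate among schemes of its kind, where $p$ is free in the
vector case. \hfill$\lozenge$
\end{definition}

A group is valid exactly when the user who wants any one member knows all the
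other members. Indeed, known members can be cancelled, whereas flipping an
unknown member together with the wanted one changes nothing that the user
sees.

We count \textit{steps} on a random access machine with words of $O(\log n)$
bits. For fixed $k$, our steps are memory accesses, additions, subtractions,
comparisons, and multiplications and divisions by constants. Each costs time
$O(\log n)$ when charged by the bit, which is the accounting used in
\cite{sdc}. Constants may depend on $k$, except in Corollary~\ref{cor:lp}.

\section{$k=2$ Helpers Case}

This case only illustrates the method and is not used later. Consider ICDH
with two helpers, and put $w_1=|C_1\cap S_2|$ and $w_2=|C_2\cap S_1|$. A valid
group with more than one packet takes one packet from each of these two sets,
so all other packets are sent uncoded. Suppose that $c_1$ packets of the first
set and $c_2$ of the second are sent uncoded, and that $c_3$ pairs are XORed.
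Then
\[
c_1+c_3=w_1,\qquad c_2+c_3=w_2 .
\]
Subtracting $\mathbf{z}=(1,1,-1)$ from $(c_1,c_2,c_3)$ preserves these
equations and does not increase the number of transmissions. We may repeat
this until $c_1=0$ or $c_2=0$, and in either case the equations determine the
other two counts. So one of the two candidates
\[
(0,\;w_2-w_1,\;w_1),\qquad (w_1-w_2,\;0,\;w_2)
\]
is optimal, and the best length is $n-\min\{w_1,w_2\}$, as found in
\cite{sdc}. For larger $k$ we do the same, eliminating as many counts as
necessary.

\section{Category Graph and Transmission Counts}

A \textit{category} is a pair $(R,D)$ of disjoint subsets of $[k]$. The
category of user $i$, and of its sub-packets, is
\[
(R_i,D_i)=\bigl(\{j: i\in C_j\},\ \{j: i\in S_j\}\bigr).
\]
Thus user $i$ knows $x_\ell$ if and only if $R_i\cap D_\ell\ne\emptyset$.

\begin{definition}
The \textit{category graph} has the $3^k$ categories as its vertices. It joins
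$(R,D)$ and $(R',D')$ when $R\cap D'\neq\emptyset$ and
$R'\cap D\neq\emptyset$. The matrix $\mathbf{A}$ has a row for each category
$v$ and a column for each nonempty clique $Q$ of this graph, with $A_{vQ}=1$
if $v\in Q$ and $A_{vQ}=0$ otherwise. The vector $\mathbf{w}$ records the
number $w_v$ of users in each category $v$. \hfill$\lozenge$
\end{definition}

The graph has no loops, because $R\cap D=\emptyset$. The matrix $\mathbf{A}$
depends only on $k$, and $\mathbf{w}$ is found from the input in $O(n)$ steps.

\begin{lemma}\label{lem:count}
A scheme with $p$ sub-packets per user and $t$ transmissions exists if and only
if there is an integer vector $\mathbf{c}\ge0$ with
$\mathbf{A}\mathbf{c}=p\mathbf{w}$ and $\one^T\mathbf{c}=t$. Given
$\mathbf{c}$, the scheme can be written down in $O(np)$ steps.
\hfill$\square$
\end{lemma}

\begin{IEEEproof}
A group is valid exactly when the categories of its members are pairwise
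adjacent. Since there are no loops, this means that they are distinct and form
a clique. Given a scheme, let $c_Q$ be the number of groups whose clique is
$Q$. Then $\one^T\mathbf{c}=t$, and counting the sub-packets of each category
gives $\mathbf{A}\mathbf{c}=p\mathbf{w}$.

Conversely, put the $pw_v$ sub-packets of category $v$ in a pile. For each
clique $Q$, form $c_Q$ groups, each by taking one sub-packet from every pile
$v\in Q$. These groups are valid, and $\mathbf{A}\mathbf{c}=p\mathbf{w}$ says
that they use up the piles exactly.
\end{IEEEproof}

It remains to solve
\begin{equation}\label{eq:program}
\min\ \one^T\mathbf{c}\qquad\text{subject to}\qquad
\mathbf{A}\mathbf{c}=\mathbf{w},\quad\mathbf{c}\ge0
\end{equation}
over the integers for XOR coloring, and over the rationals for vector XOR
coloring. Sending every packet uncoded gives a feasible integer point.

\section{Integer Programming by Elimination for Fixed $k$}

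For an integer matrix $\mathbf{M}$ and an integer vector $\mathbf{b}$, define
a list $L(\mathbf{M},\mathbf{b})$ of solutions of
$\mathbf{M}\mathbf{c}=\mathbf{b}$ recursively. Write $\mathbf{M}_j$ for
column $j$, and $\mathbf{M}^{-j}$ for the matrix with that column deleted.

\begin{enumerate}
\item If the columns of $\mathbf{M}$ are linearly independent (or there are
none), the system has at most one solution. List it if it exists.

\item Otherwise fix a nonzero integer vector $\mathbf{z}$, depending only on
$\mathbf{M}$, with $\mathbf{M}\mathbf{z}=0$. Choose its sign so that
$\one^T\mathbf{z}\ge0$. For every pair of integers $(j,a)$ with $0\le a<z_j$,
list the vectors of $L(\mathbf{M}^{-j},\,\mathbf{b}-a\mathbf{M}_j)$ with $a$
inserted in position $j$.
\end{enumerate}

\begin{lemma}\label{lem:list}
For every real solution $\mathbf{c}\ge0$ of $\mathbf{M}\mathbf{c}=\mathbf{b}$,
the list $L(\mathbf{M},\mathbf{b})$ contains a vector $\mathbf{c}'\ge0$ with
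$\one^T\mathbf{c}'\le\one^T\mathbf{c}$. If $\mathbf{c}$ is integral, then
$\mathbf{c}'$ can be taken integral. \hfill$\square$
\end{lemma}

\begin{IEEEproof}
We use induction on the number of columns. In case 1), take
$\mathbf{c}'=\mathbf{c}$.

In case 2), $\mathbf{z}$ has a positive entry, since it is nonzero and has
nonnegative sum. Among the indices with $z_j>0$, choose $j$ to minimize
$c_j/z_j$. Put $\lambda=\lfloor c_j/z_j\rfloor$ if $\mathbf{c}$ is integral,
and $\lambda=c_j/z_j$ otherwise. Then $\mathbf{c}-\lambda\mathbf{z}$ is a
nonnegative solution, its sum is at most $\one^T\mathbf{c}$, and it is
integral if $\mathbf{c}$ is. Its $j$-th entry $a$ equals $c_j\bmod z_j$ or
$0$, respectively, so $(j,a)$ is one of the pairs in case 2). Its other
entries solve the system with matrix $\mathbf{M}^{-j}$ and right-hand side
$\mathbf{b}-a\mathbf{M}_j$. Apply the induction hypothesis to them and
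reinsert $a$.
\end{IEEEproof}

\begin{theorem}\label{thm:scalar}
For fixed $k$, an optimal XOR coloring scheme for ICH, and in particular for
ICDH, can be computed in $O(n)$ steps, hence in time $O(n\log n)$.
\hfill$\square$
\end{theorem}

\begin{IEEEproof}
Compute $L(\mathbf{A},\mathbf{w})$. Each recursive call deletes a column, and
the pairs $(j,a)$ depend only on the current matrix. So the recursion tree is
finite and independent of $\mathbf{w}$, and it is found from $k$ alone by
Gaussian elimination. At a leaf, the matrix is constant and has independent
columns, and the right-hand side is $\mathbf{w}$ minus a constant integer
vector. Solve a maximal nonsingular square subsystem by Cramer's rule and
check the remaining equations. The list therefore has $O(1)$ members and is
computed in $O(1)$ steps.

By Lemma~\ref{lem:list}, a member of least sum among the nonnegative integral
ones is an integer optimum of (\ref{eq:program}). Lemma~\ref{lem:count} with
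$p=1$ turns it into an optimal scheme in $O(n)$ steps.
\end{IEEEproof}

\textbf{Remark:} Once $\mathbf{w}$ is known, the integer program itself takes
only time $O(\log n)$. The rest of the time is spent sorting users into
categories and writing the scheme.

\section{Extension to Vector XOR Coloring}

The same list solves the vector problem.

\begin{theorem}\label{thm:vector}
For fixed $k$, an optimal vector XOR coloring scheme for ICH, and in
particular for ICDH, can be computed in $O(n)$ steps, hence in time
$O(n\log n)$. Its rate is the real optimum of (\ref{eq:program}), and its
number $p$ of sub-packets per user is bounded in terms of $k$.
\hfill$\square$
\end{theorem}

\begin{IEEEproof}
Let $\mathbf{c}^*$ have least sum among the nonnegative members of
$L(\mathbf{A},\mathbf{w})$. By Lemma~\ref{lem:list}, it is a real optimum of
(\ref{eq:program}). By Lemma~\ref{lem:count}, a scheme of any rate $r$ gives,
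after division by its number of sub-packets per user, a feasible point of sum
$r$. So no scheme has rate below $\one^T\mathbf{c}^*$.

Let $p$ be the absolute value of the determinant used in Cramer's rule at the
leaf that produced $\mathbf{c}^*$ (an empty determinant is $1$). It is one of
finitely many constants determined by $k$, and $p\mathbf{c}^*$ is integral.
Lemma~\ref{lem:count}, applied to $p\mathbf{c}^*$, gives a scheme of rate
$\one^T\mathbf{c}^*$ in $O(np)=O(n)$ steps.
\end{IEEEproof}

For the linear program in the ICDH case, \cite{sdc} also records the
dependence on $k$. To recover it we use Khachiyan's theorem: an optimal
solution of a feasible and bounded rational linear program can be found in
time polynomial in the program's encoding length \cite{khachiyan,schrijver}.

\begin{corollary}\label{cor:lp}
For ICDH with $k\ge1$ part of the input, a rational optimum of
(\ref{eq:program}), and with it the optimal vector XOR coloring rate, can be
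computed in $2^{O(k^2)}n$ steps. \hfill$\square$
\end{corollary}

\begin{IEEEproof}
Only the categories with $|R|\le1$ contain users, so we discard the others and
all cliques that meet them. At most $d=(k+1)2^k$ categories remain. Adjacent
categories have distinct nonempty sets $R$, so a clique has at most $k$
members. Hence the cliques are found by testing $d^k=2^{O(k^2)}$ tuples, and
the program has encoding length $2^{O(k^2)}\log n$. It is built in
$2^{O(k^2)}n$ steps and solved in time
$2^{O(k^2)}(\log n)^{O(1)}\le2^{O(k^2)}n$.
\end{IEEEproof}

\section{Conclusion}

With a fixed number of helpers, XOR coloring and vector XOR coloring are the
integer and rational versions of one system with a fixed matrix. Eliminating
its variables one at a time produces a bounded list of candidates. The best
nonnegative candidate gives an optimal vector scheme, and the best nonnegative
integral candidate gives an optimal scalar scheme.

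The list can be very long, and we claim no improvement in the dependence on
$k$. The methods of \cite{jr,koutecky} are designed for that purpose. The
question raised in \cite{sdc}, whether optimal scalar linear index codes are
also tractable for a fixed number of helpers, is not addressed here.

\end{document}
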